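# Universal classical-quantum multiple access and superposition coding with a sandwiched Liu–Hughes exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic universal code for classical-quantum channels with finite input alphabets, any number of senders, and any superposition order. Its error exponent is a single-letter expression in the sandwiched Rényi divergence. For commuting outputs and two senders, it is the Liu–Hughes exponent. It strictly exceeds each of the universal exponents of Hayashi and Cai whenever the latter is positive. For a receiver of all the messages with a finite-dimensional output, we prove a matching converse on the random constant composition ensemble at every rate. Namely, our exponent is the largest one that is monotone under processing of the output and is attained on this ensemble, uniformly in the channel, by channel-independent decoders. The direct part extends to separable infinite-dimensional outputs.

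## I. Introduction

A universal code is designed without knowledge of the channel, and its error probability is evaluated for every channel. In the classical case, the method of types gives such codes with the random coding exponent [1]. Körner and Sgarro [2] obtained the corresponding result for the broadcast channel with degraded message sets (BCD). Liu and Hughes [3] did so for the multiple access channel (MAC), and their exponent is exact for random constant composition codes [4].

Universal codes for classical-quantum (c-q) channels were introduced in [5], [6]. Hayashi and Cai [7] extended them to superposition coding and to the two-sender MAC. Their decoders use fixed thresholds, whose best values depend on the channel. Even with the best thresholds and commuting outputs, their exponents fall short of those in [2], [3]. They also left infinite-dimensional outputs as an open problem.

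For one sender and a known channel, the random coding exponent is given by the Petz Rényi divergence [8]–[10]. Recently, Watanabe, Hayashi, Matsuura, and Cheng [11] showed that this exponent is not universally attainable. Using the measurement of Beigi and Tomamichel [12], they attained its sandwiched version universally. They also proved it optimal at high rates for constant composition codes with unitarily invariant decoders. Their paper treats one sender. The simultaneous decoders of Sen [13] and Wilde [14] treat many senders, but they depend on the channel. To our knowledge, the universal exponents of [7] for the c-q MAC and for superposition coding have not been improved.

This paper gives one code for both problems, with any number of senders and layers. For one sender, its exponent is that of [11]. For a receiver of all the messages, we also show that the exponent is exact for the random code ensemble, in the worst case over the channels from which the given channel is obtained by processing the output. This converse allows arbitrary decoders and holds at all rates. It concerns the ensemble, and it does not determine the reliability function over all encoders.

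The difficulty with several senders is that the observables for different error patterns do not commute, so that their acceptance regions cannot be intersected. We instead add the error operators of all the patterns and diagonalize the sum. By Schur duality, the sum has polynomially many irreducible eigenspaces. We decode each of them by using an operator packing lemma, with a threshold given by its own eigenvalue. We then combine all these tests into one measurement.

Section II states the main results. Section III specializes them and compares them with [7]. Section IV prepares the method of types and the packing lemma. Section V constructs the code, and Section VI proves the converse. Section VII contains the remaining proofs, and Section VIII concludes.

## II. Main results

### A. Model

Logarithms are natural. We describe the superposition structure by a partial order, as is done classically in [15]. Let $\mathcal K=\{0,1,\dots,K\}$ be a set of *layers* with a partial order $\preceq$ whose least element is $0$. Layer $0$ is a time sharing variable, and layer $k\ge1$ carries a message of rate $R_k\ge0$. An *ideal* is a nonempty set $A\subseteq\mathcal K$ such that $i\preceq j\in A$ implies $i\in A$. The letters $A,B,C$ always denote ideals.

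Layer $j$ has a finite alphabet $\mathcal X_j$. We write $\mathcal X_A=\prod_{j\in A}\mathcal X_j$ and $\mathcal X=\mathcal X_{\mathcal K}$. We fix a distribution
$$P(x)=\prod_{j\in\mathcal K}p_j(x_j|x_{\prec j}),$$
and denote its marginals by $P_A$.

A channel is a family of states $W=\{W_x\}_{x\in\mathcal X}$, which act on $\mathbb C^d$ unless stated otherwise. For a word $\mathbf x\in\mathcal X^n$, the output $W_{\mathbf x}$ is the tensor product of the states of its letters. We use this notation for other operator families as well. Averaging over the layers outside $A$ gives the channel
$$W^A_{x_A}:=\sum_{x_{\mathcal K\setminus A}}\ \prod_{j\notin A}p_j(x_j|x_{\prec j})\,W_x .$$

The message sizes are $M_0=1$ and $M_k=2\lceil e^{nR_k}\rceil$. For a set $S$ of layers, $M_S$ is the product of the sizes and $R_S$ is the sum of the rates. A *codebook* consists of words $\mathbf x_j(m_{\preceq j})\in\mathcal X_j^n$. It assigns an input $\mathbf x(m)$ to each message tuple $m$, which is uniformly distributed.

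A decoder for a nonempty set $\mathcal D\subseteq\{1,\dots,K\}$ is a POVM that estimates $m_{\mathcal D}$. Its average error probability is $\epsilon_{\mathcal D}(W)$. We write $\epsilon_k$ when $\mathcal D=\{k\}$, and $\epsilon$ when all the messages are decoded.

We call $\mathbf x_j$ *admissible* for $\mathbf x_{\prec j}$ when the letter counts of $(\mathbf x_{\prec j},\mathbf x_j)$ satisfy
$$|n(a,b)-n(a)p_j(b|a)|<1\quad\text{for all }a,b .$$
Let $\pi_j(\cdot|\mathbf x_{\prec j})$ be $p_j^n(\cdot|\mathbf x_{\prec j})$ conditioned on admissibility. The *constant composition ensemble* generates the layers from the bottom. Each word $\mathbf X_j(m_{\preceq j})$ is drawn independently from $\pi_j$, given the words below it. We write $\mathbb E$ for the ensemble average, and $\mathbf X$ for the input of one message tuple.

### B. Universal code

For $0<s\le1$, we define
$$\varphi_s(\rho\|\sigma):=-(1+s)\log\operatorname{Tr}\big(\sigma^{s/2}\rho\,\sigma^{s/2}\big)^{\frac1{1+s}} .$$
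This is $s$ times the sandwiched Rényi divergence of order $1/(1+s)$. Hence it is nonnegative on states and does not increase under quantum channels [16].

For $B\subsetneq A$, a distribution $Q$ on $\mathcal X_A$, and a channel $V$ with input $\mathcal X_A$, we set $\Phi_0:=0$ and
$$\Phi_s(Q,V|B):=\inf_{\sigma}\sum_{x\in\mathcal X_A}Q(x)\,\varphi_s(V_x\|\sigma_{x_B}),$$
where $\sigma=\{\sigma_b\}_{b\in\mathcal X_B}$ ranges over families of states.

Let $\mathcal Q_A$ be the polytope of distributions $Q$ on $\mathcal X_A$ that satisfy
$$Q(x_{\preceq j})=Q(x_{\prec j})\,p_j(x_j|x_{\prec j})\quad\text{for all }j\in A.$$
Each such $Q$ is absolutely continuous with respect to $P_A$. We put $J_B(Q):=D(Q\|P_A)-D(Q_B\|P_B)\ge0$. Our exponents are
$$E_{A,B}(W):=\inf_{Q\in\mathcal Q_A}\Big\{D(Q\|P_A)+\sup_{0\le s\le1}\big[\Phi_s(Q,W^A|B)+s\big(J_B(Q)-R_{A\setminus B}\big)\big]\Big\},\tag{1}$$
$$E_k(W):=\max_{A\ni k}\ \min_{B\subset A,\ k\notin B}E_{A,B}(W),\qquad E(W):=\min_{B\ne\mathcal K}E_{\mathcal K,B}(W).\tag{2}$$
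The choice $A=\mathcal K$ shows that $E_k\ge E$.

**Theorem 1.** *Fix the partial order, $P$, and the rates. For every $n$ there is a deterministic codebook with the following property. For every $d$ and $\mathcal D$, there is a decoder such that every channel $W$ with output $\mathbb C^d$ satisfies*
$$\epsilon_{\mathcal D}(W)\le(n+1)^{c}\exp\Big(-n\min_{k\in\mathcal D}E_k(W)\Big)\le(n+1)^c e^{-nE(W)} .\tag{3}$$
*The constant $c$ depends only on the order, the conditional distributions $p_j$, and $d$. With channel-independent decoders, the same bound holds for the ensemble average.*

In (2), the layers outside $A$ are treated as noise. Those in $A\setminus\{k\}$ are decoded non-uniquely, as in the classical scheme of [17]. The best $A$ depends on the channel, but the decoder does not need to know it.

**Corollary 1.** *Let $\mathcal H$ be a separable Hilbert space. For the same codebooks and each $\mathcal D$, one sequence of decoders satisfies*
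$$\liminf_{n\to\infty}-\frac1n\log\epsilon_{\mathcal D}(W)\ge\min_{k\in\mathcal D}E_k(W)$$
*for every channel $W$ with output $\mathcal H$.*

### C. Compound channel

For a channel $W$ with output $\mathbb C^d$, let $\mathcal W(W)$ be the set of channels $V$ with output dimension $d|\mathcal X|$ such that $W_x=\mathcal N(V_x)$ for all $x$, for some quantum channel $\mathcal N$. A receiver facing this compound channel knows only that the true channel is at least as good as $W$.

**Theorem 2.** *For every channel $W$ with finite-dimensional output and all rates, the constant composition ensemble satisfies*
$$\lim_{n\to\infty}-\frac1n\log\ \inf_{\text{decoders}}\ \sup_{V\in\mathcal W(W)}\mathbb E\,\epsilon(V)=E(W).\tag{4}$$
*The infimum is over all POVMs, which may depend on the codebook and on $W$, but not on $V$.*

We call a function $F$ of finite-dimensional channels *monotone* when $F(\mathcal N\circ V)\le F(V)$ for every quantum channel $\mathcal N$. We call it *universally attainable on the ensemble* when, in each output dimension, some channel-independent decoders satisfy $\mathbb E\,\epsilon(V)\le e^{-n(F(V)-o(1))}$ uniformly in $V$. The function $E$ has both properties. A monotone $F$ is at least $F(W)$ on $\mathcal W(W)$, so Theorem 2 implies the following.

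**Corollary 2.** *$E$ is the pointwise largest monotone function that is universally attainable on the ensemble.*

The channels in these two statements may depend on every component of $x$, including $x_0$ and the cloud centers. When $\mathcal X_0$ is a singleton and $E(W)=E_{\mathcal K,\{0\}}(W)$, the proof shows that (4) also holds with the unitary rotations of $W$ in place of $\mathcal W(W)$.

## III. Examples and comparison

The exponents of [7] use the Petz conditional information $I_{1-s}=I_{1-s}(X_{A\setminus B};Y|X_B)$. By [7, Lemma 1], it satisfies
$$e^{-sI_{1-s}}=\Big(\sum_{b}P_B(b)\operatorname{Tr}\Big(\sum_{x\in\mathcal X_A}P_A(x|b)(W^A_x)^{1-s}\Big)^{\frac1{1-s}}\Big)^{1-s}.$$
We put
$$G_{A,B}(r):=\sup_{0\le s<1}s(I_{1-s}-R_{A\setminus B}-r),\qquad h_{A,B}(r):=\min\{G_{A,B}(r),r\}.$$

**Proposition 1.** *The following hold for finite-dimensional outputs.*

*(i) $E_{A,B}\ge G_{A,B}(0)$. In particular, $E_{A,B}>0$ when $R_{A\setminus B}<I(X_{A\setminus B};Y|X_B)$.*

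*(ii) $E_{A,B}>h_{A,B}(r)$ whenever $h_{A,B}(r)>0$.*

*(iii) $E_{\mathcal K,B}\ge\min\{E_{\mathcal K,A},E_{A,B}\}$ for $B\subsetneq A\subsetneq\mathcal K$.*

Below, we abbreviate $\{0,1\}$ to $01$, and so on. The numbers $r_1,r_2>0$ are the threshold parameters of [7].

### A. Multiple access channel

The $K$-sender MAC is the case in which $1,\dots,K$ are incomparable. Let $K=2$. For message $1$, the exponent of [7, Theorem 5] is
$$\min\{h_{012,02}(r_1),\,h_{012,0}(r_1+r_2)\},$$
whereas $E_1\ge\min\{E_{012,02},E_{012,0}\}$. Message $2$ is symmetric. For joint decoding, [7, Corollary 3] halves some of these terms, while (3) has no such loss.

The corner point code of [7, Theorem 4] has the exponent
$$\min\{h_{01,0}(r_1),\,h_{012,01}(r_2)\}.\tag{5}$$
By (iii), we have $\min\{E_1,E_2\}\ge\min\{E_{01,0},E_{012,01}\}$. Hence (ii) shows that Theorem 1 strictly improves each of these bounds whenever it is positive.

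### B. Broadcast channel with degraded message sets

We take $0\prec1\prec2$, a singleton $\mathcal X_0$, and $(X_1,X_2)=(U,X)$. Then $\mathcal Q_A=\{P_A\}$, so that the terms $D$ and $J_B$ in (1) vanish.

Receiver $Y$ attains $\min\{E_{012,0},E_{012,01}\}$. With the same codebook, Receiver $Z$ attains $\max\{E_{01,0},E_{012,0}\}$, evaluated on its own channel. The exponents of [7, Theorem 2] are (5) and $h_{01,0}(r_1)$, respectively. By (ii) and (iii), both are strictly improved whenever they are positive. The same holds for the exponent $\min\{h_{012,0}(r_1+r_2),h_{012,01}(r_2)\}$ in the appendix of [7].

### C. Classical channels

When the outputs commute, the variational formula for Augustin information [18] and the minimax theorem give
$$E_{\mathcal K,B}=\min_{Q\in\mathcal Q_{\mathcal K},\,V}\Big\{D(Q\|P)+D(V\|W|Q)+\big(I(X;Y|X_B)_{Q,V}+J_B(Q)-R_{\mathcal K\setminus B}\big)_+\Big\},$$
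where $V$ ranges over classical channels. For the two-sender MAC, $D(Q\|P)=J_B(Q)=I(X_1;X_2|X_0)_Q$, and $E$ is the exponent of [3]. For the BCD, $E$ is the exponent of [2] for Receiver $Y$.

As a simple case, let the output be the pair of input bits, with uniform $P$ and $R_1=R_2=R<\log2$. Then $E=\log2-R$. The MAC exponents of [7] are at most $(\log2-R)/2$ for all $r_1,r_2$.

## IV. Method of types

We write $a\lesssim b$ when $a\le(n+1)^cb$ with a constant $c$ as in Theorem 1, and $a\asymp b$ when both directions hold. Spectral projections are written as $\{Z\le t\}$. The operators $Z_+$ and $\min(I,Z)$ are defined by functional calculus.

### A. Types and Schur duality

Rounding $p_j(\cdot|a)$ to a type $\hat p$ with denominator $n(a)$ gives $n(a)D(\hat p\|p_j(\cdot|a))=O(1)$, by the $\chi^2$ bound. Hence admissibility has probability $\gtrsim1$ under $p_j^n$, and
$$p_j^n\le\pi_j\lesssim p_j^n\quad\text{on admissible words}.\tag{6}$$
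From now on, we consider only words and types that occur in the ensemble. For $\mathbf x\in\mathcal X_A^n$ of type $Q$, we put $N_A(\mathbf x):=M_A\Pr\{\mathbf X_A\text{ has type }Q\}$. By (6),
$$\Pr\{\mathbf X_A\text{ has type }Q\}\asymp e^{-nD(Q\|P_A)},\qquad \frac{N_A(\mathbf x)}{N_B(\mathbf x_B)}\asymp e^{n(R_{A\setminus B}-J_B(Q))}.\tag{7}$$

We use the following standard facts [19, Chapter 6]. Schur duality gives $(\mathbb C^d)^{\otimes l}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where $\mathcal U_\lambda$ and $\mathcal V_\lambda$ are irreducible for the general linear group and the permutation group, respectively. For $l\le n$, we have $\sum_\lambda\dim\mathcal U_\lambda\lesssim1$ and
$$\dim\mathcal V_\lambda\asymp\binom l\lambda\asymp\prod_i(\lambda_i/l)^{-\lambda_i},\qquad \chi_\lambda(Z)\asymp\prod_iz_i^{\lambda_i}.\tag{8}$$
Here $\chi_\lambda$ is the character of $\mathcal U_\lambda$, and $z_1\ge\dots\ge z_d\ge0$ are the eigenvalues of $Z\ge0$.

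Let $S_{\mathbf x}$ be the group of permutations that fix $\mathbf x$. It acts on $(\mathbb C^d)^{\otimes n}$. Let $\Delta_{\mathbf x}$ be the operator that acts as the scalar $\delta$ on every irreducible subspace of dimension $\delta$. It lies in the center of the algebra spanned by $S_{\mathbf x}$. It has two elementary properties.

**(F1)** A decomposition into irreducible subspaces of $S_{\mathbf x}$ has $\lesssim1$ summands. Thus $\operatorname{Tr}\{\Delta_{\mathbf x}=\delta\}\lesssim\delta$.

**(F2)** If $Z\ge0$ commutes with $S_{\mathbf x}$, its eigenvalues on the range of $\{\Delta_{\mathbf x}=\delta\}$ have multiplicity at least $\delta$. Thus they are at most $\delta^{-1}\operatorname{Tr}Z\{\Delta_{\mathbf x}=\delta\}$.

For $\mathbf x\in\mathcal X_A^n$ and $B\subset A$, we have $S_{\mathbf x}\subseteq S_{\mathbf x_B}$. Hence $\Delta_{\mathbf x}$ and $\Delta_{\mathbf x_B}$ commute. We define
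$$L_{A,B}(\mathbf x):=\frac{N_A(\mathbf x)}{N_B(\mathbf x_B)}\Delta_{\mathbf x}\Delta_{\mathbf x_B}^{-1},\qquad \beta_{A,B}:=\mathbb E\operatorname{Tr}W^A_{\mathbf X_A}\min\big(I,L_{A,B}(\mathbf X_A)\big).\tag{9}$$

A family of operators $Z(\mathbf x)$ is *covariant* when $Z(g\mathbf x)=gZ(\mathbf x)g^{-1}$ for all permutations $g$. A *frame* is a collection of covariant families of projections $\Pi_v(\mathbf x)$ with the following properties:

- $\sum_v\Pi_v(\mathbf x)=I$ for every $\mathbf x$;
- each $\Pi_v$ vanishes outside one type class;
- on that class, its range is an irreducible subspace of $S_{\mathbf x}$, whose dimension we denote by $d_v$.

By (F1), a frame has $\lesssim1$ members. Commuting covariant Hermitian families can be written as $\sum_vz_v\Pi_v(\mathbf x)$ in a common frame. To see this, take one word of each type, split the joint eigenspaces into irreducible subspaces, and extend by covariance.

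### B. Single-letter expression

The operator monotonicity of $\sigma^s$ shows that $\varphi_s(\rho\|\sigma)$ is nonincreasing in $\sigma$. Also, $\varphi_s(\rho\|a\sigma)=\varphi_s(\rho\|\sigma)-s\log a$ and $\varphi_s(\rho\|I)\le0$. Hence the infimum in $\Phi_s$ can be restricted to faithful states. Replacing $\sigma_b$ by $(n\sigma_b+I/d)/(n+1)$ also gives, for every $n$,
$$|\Phi_s(Q,V|B)-\Phi_s(Q',V|B)|\le\frac1n+\|Q-Q'\|_1\log\big(d(n+1)\big).\tag{10}$$

**Lemma 1.** *We have $\beta_{A,B}\lesssim e^{-nE_{A,B}(W)}$ and $\lim_{n\to\infty}-\frac1n\log\beta_{A,B}=E_{A,B}(W)$.*

*Proof.* Put $V=W^A$. For $-\frac12\le s\le2$, Eq. (8) and the multinomial theorem give
$$\sum_\lambda(\dim\mathcal V_\lambda)^{1+s}\chi_\lambda(Z)\asymp\max_\lambda\Big[\binom l\lambda\prod_iz_i^{\frac{\lambda_i}{1+s}}\Big]^{1+s}\asymp\big(\operatorname{Tr}Z^{\frac1{1+s}}\big)^{l(1+s)} .$$
Let $\mathbf x$ have type $Q$. We apply this formula to the positions of each letter $x$, with $Z=\sigma_{x_B}^{s/2}V_x\sigma_{x_B}^{s/2}$. We obtain
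$$\operatorname{Tr}V_{\mathbf x}\Delta_{\mathbf x}^s\sigma_{\mathbf x_B}^s\asymp\exp\Big(-n\sum_xQ(x)\varphi_s(V_x\|\sigma_{x_B})\Big).\tag{11}$$
Here $\varphi_s$ is extended by the same formula, and $\sigma$ is faithful when $s\le0$.

*Upper bound.* Let $0<s\le1$. For a Haar random unitary $U$ and $\sigma=U\operatorname{diag}(\lambda/l)U^\dagger$, the mean of $(\sigma^s)^{\otimes l}$ acts on $\mathcal U_\lambda\otimes\mathcal V_\lambda$ as the scalar $\chi_\lambda(\sigma^s)/\dim\mathcal U_\lambda$. By (8), this scalar is $\asymp(\dim\mathcal V_\lambda)^{-s}$. We choose $\lambda$ uniformly, and make these choices independently for each letter of $\mathcal X_B$. This gives a probability measure $\nu$ with
$$\Delta_{\mathbf x_B}^{-s}\lesssim\int\sigma_{\mathbf x_B}^s\,d\nu(\sigma).$$
Since $\min(I,L)\le L^s$ and $V_{\mathbf x}\Delta_{\mathbf x}^s\ge0$, Eqs. (7) and (11) imply
$$\operatorname{Tr}V_{\mathbf x}\min(I,L_{A,B}(\mathbf x))\lesssim\exp\Big(-n\big[\Phi_s(Q,V|B)+s(J_B(Q)-R_{A\setminus B})\big]\Big).$$
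This is trivially true for $s=0$ as well. We optimize $s$ for each type.

Each type satisfies the linear equations of $\mathcal Q_A$ within $1/n$. By Hoffman's bound [20], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Hence the type is within $O(1/n)$ of $\mathcal Q_A$. By (10) and the continuity bound for entropy, moving it into $\mathcal Q_A$ changes the expression in braces in (1) by $O(\log(n+1)/n)$. Summing over the types with (7) proves the upper bound.

*Lower bound.* Fix $Q\in\mathcal Q_A$ and a faithful $\sigma$. Start from a word whose type is within $O(1/n)$ of $Q$. Changing $O(1)$ letters in each layer, from the bottom, makes every layer admissible. Thus the ensemble contains words $\mathbf x$ whose types converge to $Q$.

By (F2), $\sigma_{\mathbf x_B}\le\Delta_{\mathbf x_B}^{-1}$. Both operators commute with $\Delta_{\mathbf x}$, so
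$$L':=\frac{N_A}{N_B}\Delta_{\mathbf x}\sigma_{\mathbf x_B}\le L_{A,B}(\mathbf x).$$
The function $t/(1+t)$ is operator monotone and lies between $\frac12\min(1,t)$ and $\min(1,t)$. Hence $\min(I,L_{A,B})\ge\frac12\min(I,L')$.

Let $Y_n$ be the outcome of measuring $-\frac1n\log L'$ in the state $V_{\mathbf x}$. For $-\frac12<s<2$, Eqs. (7) and (11) give
$$-\frac1n\log\mathbb E\,e^{-nsY_n}\to\psi(s,\sigma):=\sum_xQ(x)\varphi_s(V_x\|\sigma_{x_B})+s(J_B(Q)-R_{A\setminus B}).$$
This limit is concave in $s$. It is smooth because $V_x^{1/2}\sigma_b^sV_x^{1/2}$ is positive definite on the support of $V_x$.

Let $s_*$ maximize $\psi$ on $[0,1]$, and let $y$ be the derivative at $s_*$. Optimality gives $s_*y=y_+$. Under the distribution tilted by $e^{-ns_*Y_n}$, Chernoff's bound shows that $Y_n\to y$ in probability. Therefore,
$$\mathbb E\min(1,e^{-nY_n})=\mathbb E\,e^{-ns_*Y_n}\cdot\mathbb E_{\rm tilted}\,e^{n(s_*Y_n-(Y_n)_+)}\ge e^{-n\psi(s_*,\sigma)-o(n)}.$$
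Together with (7), this gives
$$\limsup_{n\to\infty}-\frac1n\log\beta_{A,B}\le D(Q\|P_A)+\inf_\sigma\max_{0\le s\le1}\psi(s,\sigma).$$
For $0\le s\le1$, the function $\psi$ is convex in $\sigma$. Indeed, $\sigma^s$ is operator concave, and $\operatorname{Tr}Z^{1/(1+s)}$ is concave and monotone in $Z$. Sion's minimax theorem exchanges the infimum and the maximum. Minimizing over $Q$ completes the proof. ∎

### C. Operator packing lemma

Since $\operatorname{Tr}(Z-t)_+=\max_{0\le T\le I}\operatorname{Tr}T(Z-t)$, this quantity is monotone in $Z$. Adding $Z'\ge0$ to $Z$ increases it by at most $\operatorname{Tr}Z'$.

We use the matrix Chernoff estimate [21, Lemmas 3.4 and 5.8]. It states that a sum $Y$ of independent random operators between $0$ and $I$ satisfies
$$\mathbb E\operatorname{Tr}e^{Y}\le\operatorname{Tr}e^{(e-1)\mathbb EY}.\tag{12}$$
The next lemma separates the large and small parts of each summand, in the spirit of the Johnson–Schechtman inequality [22].

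**Lemma 2.** *Let $Z_i\ge0$ be finitely many independent random matrices, and put $\bar Z=\sum_i\mathbb EZ_i$. For $t>0$ and $\gamma\ge1$,*
$$\mathbb E\operatorname{Tr}\Big(\sum_iZ_i-2\gamma t\Big)_+\le\sum_i\mathbb E\operatorname{Tr}(Z_i-t)_++4\operatorname{Tr}(\bar Z-t)_++32e^{-\gamma}\operatorname{Tr}\bar Z .$$

*Proof.* By scaling, we assume $t=1$. Put $Y=\sum_i\min(I,Z_i)$, $\Theta=\{\bar Z\le2\}$, and $Y'=\Theta Y\Theta$. Then
$$\sum_iZ_i\le2Y'+2(I-\Theta)Y(I-\Theta)+\sum_i(Z_i-1)_+ .$$
The expected trace of the middle term is at most $2\operatorname{Tr}(I-\Theta)\bar Z\le4\operatorname{Tr}(\bar Z-1)_+$.

We have $(y-\gamma)_+\le e^{-\gamma}(e^y-1)$ for $y\ge0$, and $e^{(e-1)y}-1\le16y$ for $0\le y\le2$. Since $\mathbb EY'\le2I$, Eq. (12) gives
$$\mathbb E\operatorname{Tr}(2Y'-2\gamma)_+\le2e^{-\gamma}\operatorname{Tr}\big(e^{(e-1)\mathbb EY'}-I\big)\le32e^{-\gamma}\operatorname{Tr}\bar Z .$$
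Adding the three contributions proves the lemma. ∎

Iterating Lemma 2 over the layers produces one term for each ideal. Each term is a separate trace, so no commutativity is needed.

**Lemma 3.** *Let $C$ be an ideal with $r+1$ elements, and let $H(\mathbf x_C)\ge0$ be matrices. Put*
$$\Sigma:=\sum_{m_C}H(\mathbf X_C(m_C)),\qquad H_B:=M_{C\setminus B}\,\mathbb E[H(\mathbf X_C)\,|\,\mathbf X_B].$$
*For $t>0$ and $\gamma\ge1$,*
$$\mathbb E\operatorname{Tr}\big(\Sigma-(2\gamma)^rt\big)_+\le4^r\sum_{B\subseteq C}M_B\,\mathbb E\operatorname{Tr}(H_B-t)_++8(5^r-1)e^{-\gamma}\,\mathbb E\operatorname{Tr}\Sigma .$$

*Proof.* We prove the claim for arbitrary orders and conditional distributions $\pi_j$, by induction on $r$. For $r=0$, it is an equality.

Let $j$ be minimal in $C\setminus\{0\}$, and put $C'=\{i\in C:i\not\succeq j\}$. Let $Z_i$ be the part of $\Sigma$ with $m_j=i$. Given all the words of the layers in $C'$, the $Z_i$ are independent. Their conditional means add up to
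$$\bar Z=\sum_{m_{C'}}H_{C'}(\mathbf X_{C'}(m_{C'})).$$
We apply Lemma 2 conditionally, with $(2\gamma)^{r-1}t$ in place of $t$.

The induction hypothesis applies to $\bar Z$, since $C'$ has at most $r$ elements and raising the threshold decreases the left side. It gives the terms with $B\subseteq C'$, which are the ideals that omit $j$.

The hypothesis also applies to each $Z_i$, when we regard $(\mathbf X_0,\mathbf X_j(i))$ as the word of a new layer $0$. It gives the terms with $j\in B$, with weight $M_B/M_j$. Summing over $i$ restores $M_B$.

Finally, the coefficient of $e^{-\gamma}\mathbb E\operatorname{Tr}\Sigma$ is at most $32+5\cdot8(5^{r-1}-1)=8(5^r-1)$. ∎

## V. Universal coding

This section proves Theorem 1. Following the idea of separate decoding in [7], we first fix $d$ and decode one message $m_k$.

### A. Universal decoder

For each ideal $A\ni k$, we choose a frame in which
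$$\Omega_A(\mathbf x):=\sum_{B\subset A,\ k\notin B}\min\big(I,L_{A,B}(\mathbf x)\big)=\sum_vq_v\Pi_v(\mathbf x).\tag{13}$$
Let $p_{\min}$ be the least positive value of $P$. We put $\gamma:=1+n\log(d/p_{\min})$ and $\Gamma:=(2\gamma)^K\lesssim1$. By (6) and (9), $q_v\ge(p_{\min}/d)^n\ge e^{-\gamma}$.

Let $\mathcal F$ denote all the words of the layers $j\not\succeq k$. For each member $v$ of the frame, we define
$$\Sigma_v:=\mathbb E\Big[\sum_{m_A}\Pi_v(\mathbf X_A(m_A))\,\Big|\,\mathcal F\Big],\qquad \Theta_v:=\{\Sigma_v\le2\Gamma q_v\}.$$
For $i=1,\dots,M_k$, we set
$$F_{A,i}:=\sum_v\frac1{q_v}\sum_{m_A:\,m_k=i}\Theta_v\Pi_v(\mathbf X_A(m_A))\Theta_v,\qquad F_i:=\sum_{A\ni k}F_{A,i}.$$
With $T:=I+\sum_iF_i$, the decoder is
$$\Lambda_i:=\mathcal L(F_i),\qquad \mathcal L(Z):=\int_0^\infty(T+u)^{-1}Z(T+u)^{-1}du .\tag{14}$$
This is the measurement of [12] with one added outcome. Indeed, $\mathcal L(T)=I$ and $\mathcal L(I)=T^{-1}$, so that $\sum_i\Lambda_i=I-T^{-1}$. The remaining outcome counts as an error. None of these definitions involves the channel.

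### B. Error evaluation

We first bound the loss caused by the projections $\Theta_v$.

**Lemma 4.** *We have $\mathbb E\operatorname{Tr}\Sigma_v(I-\Theta_v)\le c_K\,q_v\,\mathbb E\operatorname{Tr}\Sigma_v$, where $c_K$ depends only on $K$.*

*Proof.* Put $C=\{j\in A:j\not\succeq k\}$. The ideals $B\subseteq C$ are exactly those appearing in (13). The operator $\Sigma_v$ has the form of Lemma 3, with
$$H_B=M_{A\setminus B}\,\mathbb E[\Pi_v(\mathbf X_A)\,|\,\mathbf X_B].$$

Fix $B$ and a value $\mathbf x_B$ at which $H_B\ne0$. Extend it to a word $\mathbf x$ in the type class of $v$. Then
$$H_B=\frac{N_A}{N_B}\,\frac1{|S_{\mathbf x_B}|}\sum_{g\in S_{\mathbf x_B}}g\,\Pi_v(\mathbf x)\,g^{-1}.$$
For each eigenvalue $\delta$ of $\Delta_{\mathbf x_B}$, we put
$$a_\delta:=\frac1{d_v}\operatorname{Tr}\Pi_v(\mathbf x)\{\Delta_{\mathbf x_B}=\delta\},\qquad \ell_\delta:=\frac{N_A\,d_v}{N_B\,\delta}.$$
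Taking the trace of (13) against $\Pi_v(\mathbf x)$ gives
$$q_v\ge\sum_\delta a_\delta\min(1,\ell_\delta).\tag{15}$$

The operator $H_B$ commutes with $S_{\mathbf x_B}$. Its block for $\delta$ has trace $a_\delta\operatorname{Tr}H_B$. By (F2), the eigenvalues of this block are at most $a_\delta\ell_\delta$. By (15), the blocks with $\ell_\delta\le1$ have no eigenvalue above $q_v$, and the other blocks have total trace at most $q_v\operatorname{Tr}H_B$. Hence
$$\operatorname{Tr}(H_B-q_v)_+\le q_v\operatorname{Tr}H_B .$$

We have $M_B\mathbb E\operatorname{Tr}H_B=\mathbb E\operatorname{Tr}\Sigma_v$ and $e^{-\gamma}\le q_v$. Thus Lemma 3 with $t=q_v$ bounds $\mathbb E\operatorname{Tr}(\Sigma_v-\Gamma q_v)_+$ by a constant times $q_v\mathbb E\operatorname{Tr}\Sigma_v$. The lemma follows from $\operatorname{Tr}\Sigma_v(I-\Theta_v)\le2\operatorname{Tr}(\Sigma_v-\Gamma q_v)_+$. ∎

Now let $m$ be the uniformly random transmitted tuple, and put $i=m_k$. The expectations below include the average over $m$.

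*Step 1: the competing messages.* The words of the layers $j\succeq k$ split into $M_k$ groups according to the index of layer $k$. Given $\mathcal F$, these groups are independent, and $F_{i'}$ depends only on group $i'$. By the definition of $\Theta_v$,
$$\mathbb E\Big[\sum_{i'}F_{i'}\,\Big|\,\mathcal F\Big]=\sum_{A\ni k}\sum_v\frac{\Theta_v\Sigma_v\Theta_v}{q_v}\le\kappa I$$
with a number $\kappa\lesssim1$.

The map $\mathcal L$ is the derivative of the logarithm at $T$. As in [12], operator concavity gives $\mathcal L(T-I-F_i)\le\log T-\log(I+F_i)$. Therefore,
$$I-\Lambda_i\le(I+F_i)^{-1}+\log T-\log(I+F_i).$$
We average over the groups other than $i$, on which the transmitted word does not depend. By operator concavity and monotonicity, the mean of $\log T$ is at most $\log((1+\kappa)I+F_i)$. Hence the mean of $I-\Lambda_i$ is at most $(1+\kappa)(I+F_i)^{-1}$.

Fix $A\ni k$, and put $Y:=(I+F_{A,i})^{-1}\ge(I+F_i)^{-1}$. The operator $Y$ depends only on the layers in $A$. Averaging over the other layers with (6), we obtain
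$$\mathbb E\,\epsilon_k(W)\lesssim\mathbb E\operatorname{Tr}W^A_{\mathbf X_A(m)}Y.\tag{16}$$

*Step 2: one member of the frame.* Write $\Pi_v$ for $\Pi_v(\mathbf X_A(m))$. For $0\le z\le1$, convexity gives $(1+z/q)^{-1}\le1-z+q$. Thus
$$Y\le\big(I+q_v^{-1}\Theta_v\Pi_v\Theta_v\big)^{-1}\le(1+q_v)I-\Theta_v\Pi_v\Theta_v .$$
Since $\operatorname{Tr}[\Pi_v-(\Pi_v\Theta_v\Pi_v)^2]\le2\operatorname{Tr}\Pi_v(I-\Theta_v)$, we have
$$\operatorname{Tr}\Pi_vY\le q_v\operatorname{Tr}\Pi_v+2\operatorname{Tr}\Pi_v(I-\Theta_v).$$
The projection $\Theta_v$ is determined by $\mathcal F$, and $\mathbb E[\Pi_v|\mathcal F]=\Sigma_v/M_A$. Hence Lemma 4 gives
$$\mathbb E\operatorname{Tr}\Pi_vY\le(1+2c_K)\,q_v\,\mathbb E\operatorname{Tr}\Pi_v.\tag{17}$$

*Step 3: the channel.* The pinching inequality, Schur's lemma, and covariance give
$$W^A_{\mathbf x}\lesssim\sum_v\Pi_v(\mathbf x)W^A_{\mathbf x}\Pi_v(\mathbf x)=\sum_vw_v\Pi_v(\mathbf x),$$
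where the numbers $w_v\ge0$ do not depend on $\mathbf x$. Therefore,
$$\mathbb E\,\epsilon_k(W)\overset{(a)}{\lesssim}\sum_vw_vq_v\,\mathbb E\operatorname{Tr}\Pi_v\overset{(b)}{=}\mathbb E\operatorname{Tr}W^A_{\mathbf X_A}\Omega_A(\mathbf X_A)=\sum_{B\subset A,\ k\notin B}\beta_{A,B}.$$
Here $(a)$ uses (16) and (17), and $(b)$ uses (13). This holds for every $A\ni k$. Hence Lemma 1 yields
$$\mathbb E\,\epsilon_k(W)\lesssim e^{-nE_k(W)}.\tag{18}$$

### C. Universal encoder

We now select one codebook for all channels and all dimensions. As in the postselection technique [23], we use the small dimension of the symmetric subspace.

Let $|\phi_x\rangle\in\mathbb C^d\otimes\mathbb C^d$ purify $W_x$, and put $|w\rangle=\sum_x|x\rangle|\phi_x\rangle$. Then $\epsilon_k(W)=\langle w^{\otimes n}|Z_{d,k}|w^{\otimes n}\rangle$, where $Z_{d,k}\ge0$ is the compression of
$$\frac1{M_{\mathcal K}}\sum_m|\mathbf x(m)\rangle\langle\mathbf x(m)|\otimes(I-\Lambda_{m_k})\otimes I$$
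to the symmetric subspace. This subspace has dimension at most $b_d:=(n+1)^{|\mathcal X|d^2}$, and $Z_{d,k}$ does not depend on $W$.

Put $\xi_{d,k}:=\operatorname{Tr}Z_{d,k}(\mathbb EZ_{d,k})^{-1}$, with the inverse taken on the support. Then $Z_{d,k}\le\xi_{d,k}\,\mathbb EZ_{d,k}$ almost surely, and $\mathbb E\xi_{d,k}\le b_d$. By Markov's inequality and the union bound, with probability at least $1/2$ we have $\xi_{d,k}\le2^{d+1}Kb_d$ for all $d$ and $k$. Any such codebook satisfies
$$\epsilon_k(W)\le2^{d+1}Kb_d\;\mathbb E\,\epsilon_k(W)\quad\text{for all }d,\ k,\ W.\tag{19}$$

### D. Joint decoding

We apply the measurements for $k\in\mathcal D$ one after another, with the square roots of their elements as Kraus operators. The following weak form of the quantum union bound [24] is enough.

Number these measurements $1,2,\dots$. Let $\Lambda^{(j)}$ be the correct element of the $j$th one, and let $\phi$ purify the output. Put $e_j=\|\sqrt{I-\Lambda^{(j)}}\,\phi\|^2$. Since $(1-\sqrt z)^2\le1-z$ on $[0,1]$, we have $\|\phi-\sqrt{\Lambda^{(j)}}\phi\|\le\sqrt{e_j}$. By telescoping, the first error occurs at step $j$ with probability
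$$\Big\|\sqrt{I-\Lambda^{(j)}}\sqrt{\Lambda^{(j-1)}}\cdots\sqrt{\Lambda^{(1)}}\,\phi\Big\|^2\le\Big(\sum_{j'\le j}\sqrt{e_{j'}}\Big)^2\le K\sum_{j'}e_{j'} .$$
Hence $\epsilon_{\mathcal D}\le K^2\sum_{k\in\mathcal D}\epsilon_k$. Together with (18) and (19), this proves Theorem 1. ∎

## VI. Proof of Theorem 2

Data processing gives $E(V)\ge E(W)$ for $V\in\mathcal W(W)$. Hence Theorem 1 proves the direct part. By Lemma 1, the converse follows once we show that every decoder satisfies
$$\sup_{V\in\mathcal W(W)}\mathbb E\,\epsilon(V)\gtrsim\beta_{\mathcal K,B}\quad\text{for each }B\ne\mathcal K.\tag{20}$$

### A. Reduction to a frame

The converse of [11] averages over rotations of the output. We let the rotation depend on $x_B$. For unitaries $U=\{U_b\}_{b\in\mathcal X_B}$, we define
$$V^U_x:=U_{x_B}W_xU_{x_B}^\dagger\otimes|x_B\rangle\langle x_B| .$$
Reading the second register and undoing the rotation recovers $W$. Thus $V^U\in\mathcal W(W)$.

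We bound the supremum in (20) from below by the average over independent Haar random $U_b$. The averaged output is $\omega(\mathbf x)\otimes|\mathbf x_B\rangle\langle\mathbf x_B|$, where
$$\omega(\mathbf x):=\int U_{\mathbf x_B}W_{\mathbf x}U_{\mathbf x_B}^\dagger\,dU .$$
Let $\Lambda_m$ be the decoder's element for $m$, compressed to the value $\mathbf X_B(m)$ of the second register. For fixed $m_B$, these operators add up to at most $I$.

The family $\omega$ is covariant. By Schur duality, $\omega(\mathbf x)$ lies in the algebra spanned by $S_{\mathbf x_B}$, so it commutes with $\Delta_{\mathbf x_B}$. Hence there is a frame with
$$\omega=\sum_vw_v\Pi_v,\qquad\Delta_{\mathbf x_B}=\sum_v\delta_v\Pi_v,\qquad L_{\mathcal K,B}=\sum_v\ell_v\Pi_v,\qquad\ell_v=\frac{N_{\mathcal K}\,d_v}{N_B\,\delta_v}.$$
Since $L_{\mathcal K,B}(\mathbf x)$ commutes with every $U_{\mathbf x_B}$, we can replace $W_{\mathbf x}$ by $\omega(\mathbf x)$ in (9). This gives
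$$\beta_{\mathcal K,B}=\sum_vw_v\min(1,\ell_v)\,\mathbb E\operatorname{Tr}\Pi_v(\mathbf X).$$
Therefore, it suffices to prove, for each $v$, that
$$\mathbb E\sum_m\operatorname{Tr}\Pi_v(\mathbf X(m))(I-\Lambda_m)\gtrsim\min(1,\ell_v)\,\mathbb E\sum_m\operatorname{Tr}\Pi_v(\mathbf X(m)).\tag{21}$$

### B. Two independent subcodes

We prove (21) with $m_B$ fixed and conditionally on $\mathbf X_B(m_B)=\mathbf x_B$. We may assume that the type of $\mathbf x_B$ is the marginal of the type of $v$, because both sides vanish otherwise. The projections $\Pi^m:=\Pi_v(\mathbf X(m))$ then lie under the fixed projection $\Xi:=\{\Delta_{\mathbf x_B}=\delta_v\}$. By (F1), $\operatorname{Tr}\Xi\lesssim\delta_v$.

Let $\mathcal M_1$ be the set of tuples with $m_j\le M_j/2$ for all $j\notin B$. Let $\mathcal M_2$ be the set with $m_j>M_j/2$ for all $j\notin B$. For $a=1,2$, we put
$$\Sigma_a:=\sum_{m\in\mathcal M_a}\Pi^m,\qquad\Theta_a:=\{\Sigma_a\ge\tfrac14\},\qquad e_a:=\sum_{m\in\mathcal M_a}\operatorname{Tr}\Pi^m(I-\Lambda_m).$$
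The two subcodes share no word outside the layers in $B$. Hence $\Sigma_1$ and $\Sigma_2$ are independent and identically distributed. Their mean trace is
$$\tau:=\mathbb E\operatorname{Tr}\Sigma_1=2^{-|\mathcal K\setminus B|}\,\ell_v\delta_v ,$$
and the expected sum on the right side of (21) is at most $2^K\tau$.

First, a small error forces $\Theta_1$ to have large rank. We have
$$\Pi^m\le2\Theta_1\Pi^m\Theta_1+2(I-\Theta_1)\Pi^m(I-\Theta_1)$$
and $\operatorname{rank}\Sigma_1\le\operatorname{Tr}\Sigma_1$. Therefore,
$$\operatorname{Tr}\Sigma_1-e_1\le2\operatorname{Tr}\Theta_1+2\operatorname{Tr}\Sigma_1(I-\Theta_1)\le2\operatorname{Tr}\Theta_1+\tfrac12\operatorname{Tr}\Sigma_1.\tag{22}$$

Second, overlap between $\Theta_1$ and $\Theta_2$ forces an error, as in the Nussbaum–Szkoła bound [25]. With $T:=\sum_{m\in\mathcal M_1}\Lambda_m$,
$$e_1+e_2\ge\operatorname{Tr}\Sigma_1(I-T)+\operatorname{Tr}\Sigma_2T\ge\tfrac14\big(\|\Theta_1(I-T)\|_2^2+\|T\Theta_2\|_2^2\big)\ge\tfrac18\operatorname{Tr}\Theta_1\Theta_2.\tag{23}$$
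The last step uses $\|\Theta_1\Theta_2\|_2\le\|\Theta_1(I-T)\|_2+\|T\Theta_2\|_2$.

Put $\bar e=\mathbb E(e_1+e_2)$. If $\bar e\ge\tau/4$, then (21) holds. Otherwise, (22) gives $\mathbb E\operatorname{Tr}\Theta_1\ge\tau/8$. By (23), independence, and the Cauchy–Schwarz inequality,
$$\bar e\ge\frac18\operatorname{Tr}(\mathbb E\Theta_1)^2\ge\frac{(\mathbb E\operatorname{Tr}\Theta_1)^2}{8\operatorname{Tr}\Xi}\gtrsim\frac{\tau^2}{\delta_v}\gtrsim\ell_v\tau .$$
This proves (21), and hence Theorem 2. ∎

## VII. Proofs of Proposition 1 and Corollary 1

### A. Proof of Proposition 1

(i) Let $0<s<1$. Hölder's inequality gives
$$e^{-\varphi_s(\rho\|\sigma)}=\|\sigma^{s/2}\rho^{1/2}\|_{2/(1+s)}^2\le\|\sigma^{s/2}\rho^{(1-s)/2}\|_2^2\,\|\rho^{s/2}\|_{2/s}^2=\operatorname{Tr}\rho^{1-s}\sigma^s .\tag{24}$$
Hence
$$\begin{aligned}E_{A,B}+sR_{A\setminus B}&\overset{(a)}{\ge}-\log\max_\sigma\sum_xP_A(x)\operatorname{Tr}(W^A_x)^{1-s}\sigma_{x_B}^s\\&\overset{(b)}{=}-\log\sum_bP_B(b)\Big[\operatorname{Tr}\Big(\sum_xP_A(x|b)(W^A_x)^{1-s}\Big)^{\frac1{1-s}}\Big]^{1-s}\overset{(c)}{\ge}sI_{1-s}.\end{aligned}$$
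Step $(a)$ uses (24), $J_B\ge0$, and the inequality $D(Q\|P_A)-\sum_xQ(x)\log a_x\ge-\log\sum_xP_A(x)a_x$. Step $(b)$ is the duality of Schatten norms. Step $(c)$ is the concavity of $y^{1-s}$. The positivity claim follows because $I_{1-s}$ tends to the conditional mutual information as $s\to0$.

(ii) Suppose $r>0$ and $G_{A,B}(r)>0$. Since $I_{1-s}\le\log d$, the values of $s$ that approach the supremum in $G_{A,B}(r)$ stay away from $0$. Hence $G_{A,B}(0)>G_{A,B}(r)\ge h_{A,B}(r)$, and (i) applies.

(iii) The operators $L_{\mathcal K,A}(\mathbf x)$ and $L_{A,B}(\mathbf x_A)$ commute, and their product is $L_{\mathcal K,B}(\mathbf x)$. The inequality $\min(1,ab)\le\min(1,a)+\min(1,b)$ and (6) give $\beta_{\mathcal K,B}\lesssim\beta_{\mathcal K,A}+\beta_{A,B}$. Lemma 1 completes the proof. ∎

### B. Proof of Corollary 1

We may assume that $\mathcal H$ is infinite-dimensional. Fix an orthonormal basis, and let $I_d$ project onto its first $d$ vectors. We define the quantum channel
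$$\mathcal T_d(\rho):=I_d\rho I_d+\operatorname{Tr}[\rho(I-I_d)]\,|1\rangle\langle1| .$$
The receiver applies $\mathcal T_{d_n}$ to each output and then uses the decoder of Theorem 1. We let $d_n\to\infty$ slowly enough that the prefactor in (3) is $e^{o(n)}$. It remains to prove $\lim_dE_{A,B}(\mathcal T_d\circ W)\ge E_{A,B}(W)$.

Let $f_d(Q)$ and $f(Q)$ be the expressions in braces in (1) for $\mathcal T_d\circ W$ and $W$. By (10), $f_d$ is continuous on the compact set $\mathcal Q_A$. It is nondecreasing in $d$ because $\mathcal T_d=\mathcal T_d\circ\mathcal T_{d+1}$. Hence $\lim_d\min_Qf_d=\inf_Q\lim_df_d$.

Fix $Q$ and $s>0$. The norm $\|\sigma^{s/2}\rho^{1/2}\|_{2/(1+s)}$ lies in $[0,1]$. By the Hölder and Powers–Størmer inequalities, replacing $\rho$ by $\rho'$ changes it by at most
$$\|\rho^{1/2}-\rho'^{1/2}\|_2\le\|\rho-\rho'\|_1^{1/2},$$
uniformly in $\sigma$. Also, $\mathcal T_d(\rho)\to\rho$ in trace norm. The first equality in (24) therefore gives
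$$\lim_{d\to\infty}\Phi_s(Q,\mathcal T_d\circ W^A|B)\ge\Phi_s(Q,W^A|B).$$
Thus $\lim_df_d(Q)\ge f(Q)$, which proves the corollary. ∎

## VIII. Conclusions

We have constructed one deterministic code that attains a sandwiched version of the Liu–Hughes exponent on every c-q channel with finite input alphabets, for any number of senders and any superposition order. It improves the universal MAC and superposition theorems of [7], removes their threshold parameters, and covers separable output spaces. For a receiver of all the messages with a finite-dimensional output, Theorem 2 shows that the exponent is exact on the constant composition ensemble, in the compound sense of (4).

Two questions remain. We have not proved that $E_k$ is optimal for a receiver that wants only part of the messages. Also, Theorem 2 does not exclude better exponents from other encoders, such as expurgated codes at low rates.
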